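\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{epigraph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Little Dependence Dispels the (Diamond) Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{whit} shows that when firms choose hidden prices and hidden information about i.i.d.\ match values, consumers neither search nor obtain surplus. We determine, up to constants, how much dependence this result tolerates. Fix $n\ge3$ firms and an atomless, full-support value distribution on $[0,1]$. For every small $\varepsilon$, we construct an exchangeable law, within total variation $\varepsilon$ of the i.i.d.\ law, under which any $n-1$ values are independent. For every search cost below a multiple of $\sqrt{\varepsilon}$, it supports a symmetric equilibrium in which search and consumer surplus are bounded away from zero. Conversely, if the search cost exceeds a larger multiple of $\sqrt{\varepsilon}$, then every equilibrium, under every law within distance $\varepsilon$, is within $O(\sqrt{\varepsilon})$ of the Diamond outcome.
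\end{abstract}

\noindent\textbf{\textit{Keywords:}} Diamond Paradox, Consumer Search, Persuasion, Correlated Values\\
\textbf{\textit{JEL Classifications:}} C72; D82; D83
\newpage

\setlength{\epigraphwidth}{2.7in}
\epigraph{We're caught in a trap.}{Elvis Presley (Suspicious Minds)}

\section{Introduction}

In \citet{diamond}, any positive search cost is enough to give every firm monopoly power. \citet{wolinsky} escapes this conclusion by letting consumers learn, at each visit, how well the product suits them. \citet{whit} observes that firms control what a visit reveals, and that this closes the escape. If prices and signals are both hidden until a visit, then in every symmetric equilibrium consumers stop at the first firm and keep no surplus.

That argument uses the independence of match values across firms. Independence gives all of a firm's visitors the same reservation value, so the firm knows exactly how good its offer must look. Since exact independence is an idealization, it is natural to ask how far it can be relaxed. One might hope that pairwise independence suffices. Or, because a firm gains an amount of the order of the search cost $c$ by holding up its visitors, one might hope that the paradox survives any perturbation of the joint law that is small relative to $c$.

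Both hopes are misplaced. Fix $n\ge3$ firms and an atomless, full-support distribution of match values. The critical amount of dependence, measured in total variation, is of order $c^2$. Theorem \ref{main} constructs an exchangeable law at distance $O(c^2)$ from the i.i.d.\ law, under which \emph{any $n-1$ match values are exactly independent}. In a symmetric equilibrium, a fixed fraction of consumers search, and consumer surplus does not vanish with $c$. With three firms and uniform values, consumers obtain about $0.246$, in a market whose entire surplus under independence is $0.5$.

Theorem \ref{lower} is the matching bound. If the distance $\varepsilon$ is below a small multiple of $c^2$, then the probability of search is $O(\varepsilon/c)$ and consumer surplus is $O(\sqrt\varepsilon)$. This holds for arbitrary dependence and for all equilibria, including mixed and asymmetric ones. The constants in both theorems depend on the number of firms and on the value distribution.

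The square has a simple source. A hold-up gains something of order $c$, so it is deterred if a fraction of order $c$ of the firm's visitors are on the verge of leaving. A consumer is on the verge of leaving if one more visit has a chance of order $c$ of bringing important news. The news itself therefore needs a probability of order only $c^2$. In our example, a few consumers see red flags at other firms and arrive suspicious. One further flag could reveal that the product now recommended to them is not worth its price. In equilibrium they are just willing to buy without checking. If the firm worsens its offer, enough of them check, and in doing so find a better deal.

The example also bears on Whitmeyer's second result, that advertised prices lead to marginal-cost pricing without search. If values are sufficiently dispersed and there are enough firms, our equilibrium survives when prices are advertised (Theorem \ref{posted}).

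The work that followed \citet{whit} has mostly kept independence and varied other assumptions. \citet{aw23,aw24} let firms advertise their signals, which restores search; the second paper also contains the advertised-price result for binary values. \citet{heli} show that public signals do not help if search is undirected. In disclosure games without prices, \citet{bk} add consumers who search for free, and \citet{hh} allow a continuum of search costs. The latter find that the paradox persists whenever search costs are bounded away from zero. Here all consumers have the same positive search cost and start out with no private information. Only the joint law of their match values is changed.

Three earlier papers contain parts of our mechanism. In \citet{board}, sellers disclose information about a common state, and what buyers privately learn from rivals can discipline them. Dependence there is perfect and sellers set no prices. In \citet{kelin}, products share attributes, so that inspecting one is informative about another, but firms do not design that information. And our suspicious consumers play a role like that of the shoppers in \citet{stahl}, although they arise in equilibrium and their searches are costly. We know of no earlier bound, in either direction, on the dependence needed to overturn the paradox.

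We borrow several tools. The equilibrium signal refines the threshold disclosure of \citet{ar}, and we certify its optimality with a linear upper bound in the spirit of \citet{dm}. Hiding dependence in a modular sum goes back to Bernstein's example of pairwise independence. The lower bound uses the effective values of \citet{kww}, \citet{armstrong} and \citet{cdk}, which \citet{aw23} apply to information design. Its deviation is a quantitative variant of Whitmeyer's pooling argument.

\section{Model}

There are $n$ firms with zero costs and a unit mass of risk-neutral consumers with unit demand and outside option $0$. A consumer's match values $(X_1,\dots,X_n)\in[0,1]^n$ have joint law $P$, and nobody observes them initially. Let $G$ be a continuous, strictly increasing cdf on $[0,1]$ with $G(0)=0$ and mean $\mu$. Write $P_0=G^{\otimes n}$ and $\|P-P_0\|=\sup_A|P(A)-P_0(A)|$. The model of \citet{whit} is the case $P=P_0$.

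Firms simultaneously choose \emph{policies}. A policy for firm $i$ is a price $p_i\ge0$ and a signal, which maps $X_i$ to a distribution over realizations. Realizations are independent conditional on the values. A consumer visits firms in any order she likes, with free recall, and a visit shows her the firm's policy and her realization. She always makes a first visit, which is free. Each later visit costs $c\in(0,1]$. Buying from firm $i$ yields $X_i-p_i$.

An equilibrium is a weak perfect Bayesian equilibrium with passive beliefs. That is, on and off the path, the consumer expects unvisited firms to follow their equilibrium strategies, and she updates about match values by Bayes' rule using the signals she has actually encountered.

\begin{remark}\label{mpc}
By a standard result, a distribution of posterior means can be induced from the prior $G$ if and only if it is a mean-preserving contraction of $G$. With dependent values, however, a realization matters through more than its mean. We allow deviations to arbitrary signals.
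\end{remark}

Now let $n\ge3$. For a threshold $t\in(0,1)$, define
\[
q=1-G(t),\qquad p=\frac1q\int_t^1(x-t)\,dG(x),\qquad D=\frac1n\sum_{l=0}^{n-1}G(t)^l,\qquad \beta=\frac{G(t)^{n-1}}{D}<1 .
\]
Our firms will recommend their products when $X_i>t$ and charge $p$, so that a recommended product is worth $t$ net of its price. Up to a small correction, $D$ will be a firm's mass of visitors and $\beta$ the share of them who have been everywhere else.

Call $t$ \emph{admissible} if
\begin{equation}\label{adm}
(2-\beta)\,pq>\mu .
\end{equation}
All small thresholds are admissible, because $\beta\to0$ and $pq\to\mu$ as $t\to0$. Fix an admissible $t$. Since $\mu\ge q(p+t)$, we have $p>t$. Taking $\bar p$ slightly above $t/(1-\beta)$, and noting that $\beta\le1/(2-\beta)$, we obtain
\begin{equation}\label{pbar}
\frac{\beta\bar p}{\bar p-t}<1,\qquad \beta\mu\le\frac{\mu\bar p}{\bar p+t}<pq .
\end{equation}

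We build the law in three steps. First, choose an integer $N\ge2$ and a closed interval $J\subset(t,p)$ of $G$-mass $q/N$. Values in $J$ are recommended but are below the price. Let
\[
h=N\one_J-\one_{(t,1]},\qquad g=p+t-\E_G[X\mid X\in J].
\]
Then $\int h\,dG=0$, $\int xh\,dG=-qg$, and $0<g-t<1$. Let $e$ equal $0$ on $[0,t/3]$, $-e_0$ on $(t/3,2t/3]$ and $1$ on $(2t/3,1]$, where $e_0>0$ is chosen so that $\int e\,dG=0$. Set
\[
k(x,x')=\frac1q\Big[h(x)e(x')+e(x)h(x')+\frac tg\,h(x)h(x')\Big],\qquad
C=\frac{1+4\|k\|_\infty}{q},\qquad L=\frac{4nNC}{qt}.
\]

Second, take a small $\rho>0$. Throughout the construction, the meaning of ``small'' and the constants in $O(\cdot)$ depend only on the objects fixed so far. Put
\[
\tau=L\rho,\qquad \alpha=\tau^{1/(n-2)},\qquad \gamma=\rho/\alpha\le1/N .
\]
A value is a \emph{flag} if it lies in $F=[0,G^{-1}(\alpha))\subset[0,t/3]$. A flag $x$ has the \emph{label} $U(x)=G(x)/\alpha$, which is uniform on the circle $\mathbb R/\mathbb Z$ under $G$ conditioned on $F$. We use two mean-zero functions on the circle. The function $\psi$ equals $1$ on $[0,\gamma)$, equals $-1/(N-1)$ on $[l/N,l/N+\gamma)$ for $l=1,\dots,N-1$, and is zero elsewhere. The function $\chi$ has period $1/N$ and equals $1$ on the first half of each period and $-1$ on the second.

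Third, for a list of values that are all flags, let $\widehat\psi$ and $\widehat\chi$ be $\psi$ and $\chi$ evaluated at the sum of the labels. For any other list, let both be zero. The law $P$ has the following density with respect to $P_0$:
\begin{equation}\label{law}\tag{$\star$}
f(x)=1+\sum_i h(x_i)\,\widehat\psi(x_{-i})+\rho\sum_{i<j}k(x_i,x_j)\,\widehat\chi(x_{-ij}) .
\end{equation}

The first sum makes flags at other firms informative about whether a recommended product lies in $J$. A firm might respond by dividing its recommendations into safe ones, which nobody would check, and risky ones, after which consumers would check and then return. The second sum ensures that any such sorting drives some consumers to a rival.

\begin{lemma}\label{lawlemma}
For small $\rho$, \eqref{law} defines an exchangeable law with $f\le N$ and $\|P-P_0\|=O(\rho^2)$. Any $n-1$ values are i.i.d.\ with cdf $G$. Moreover,
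\begin{equation}\label{alllow}
P(X_j\le t\text{ for all }j\ne i\mid X_i)=G(t)^{n-1}=\beta D .
\end{equation}
\end{lemma}

\begin{proof}
A term of the first sum vanishes unless $x_i$ is the only non-flag. A term of the second vanishes unless $x_i$ and $x_j$ are the only non-flags. Hence at most one term is nonzero at any point. Since $-1\le h\psi\le N-1$, we have $0\le f\le N$. Each term integrates to zero in each single coordinate, which gives total mass one and the independence claim. The function $f$ is symmetric. In $L^1(P_0)$, terms of the first sum have norm $O(\alpha^{n-1}\gamma)$ and terms of the second have norm $O(\rho\alpha^{n-2})$. Both are $O(\tau\rho)=O(\rho^2)$.

For \eqref{alllow}, integrate $f$ over $x_{-i}\in[0,t]^{n-1}$. Terms whose indices exclude $i$ vanish there, because $h=0$ on $[0,t]$. Each remaining term contains the label of some rival and integrates to zero in that rival's coordinate.
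\end{proof}

We will often use the fact that $|f-1|\le\rho\|k\|_\infty$ wherever at most $n-2$ values are flags.

Fix any search cost $c\le(g-t)\rho$, and note that $c<\rho$. Define $\theta,r\in(0,1]$ by
\begin{equation}\label{theta}
\rho(\theta g-t)=c,\qquad r^{n-1}=\theta .
\end{equation}
The \emph{candidate policy} is as follows. The firm charges $p$, recommends its product if $X_i>t$, and rejects the consumer otherwise. If $X_i$ is a flag, it also says so and reports a label. The report is the true label with probability $r$ and an independent uniform draw otherwise.

There is a \emph{warning about $i$} if all of $i$'s rivals report flags and their reported labels sum to a point of $[0,\gamma)$. This event has probability $\alpha^{n-1}\gamma=\tau\rho$. Given a report, the true label equals it with probability $r$ and is uniform otherwise. Thus, if all rivals report flags with label sum $\sigma$, then $X_i$ has density $1+\theta\psi(\sigma)h$ with respect to $G$. Firm $i$ then recommends with probability $q$, and its recommended product has expected net value $t-\theta\psi(\sigma)g$. By \eqref{theta}, this is $-c/\rho$ after a warning. Otherwise it is at least $t$.

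\begin{lemma}\label{consumer}
Let $\rho$ be small and let all firms use the candidate policy. It is optimal to visit firms in uniformly random order and buy at the first recommendation, except that the consumer skips the last firm if she has a warning about it.
\end{lemma}

\begin{proof}
By exchangeability the order is irrelevant. A rejected product has net value at most $t-p<0$. A recommended product has expected net value $t$ given the signals of at most $n-1$ firms, its own included. Given all $n$ signals, its value is $t+O(\rho)$ unless all rivals report flags, which is the case computed above. Likewise, after any history, an unvisited firm recommends with probability $q+O(\rho)$.

A consumer with neither a recommendation nor a warning therefore gains at least $qt-O(\rho)>c$ from another visit, and she continues. After a warning she would not buy from the last firm whatever it said, so she skips it.

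Finally, suppose that she holds a recommendation from $i$ and some firm is unvisited. Imagine showing her all the remaining signals for free. By exchangeability, any other recommended product would have the same conditional expected value as $i$'s. So she could improve on buying from $i$ only after a warning about $i$, when she would gain $c/\rho$ by not buying.

Firm $i$ recommends with probability $q$ given the reports she has from its rivals, and also given those reports together with a warning. The recommendation therefore does not change the conditional probability of a warning. The rivals' reports are independent and one is still unseen, so this probability is at most $\alpha\gamma=\rho$. The free information is thus worth at most $c$, and stopping is optimal.
\end{proof}

Let the consumer follow this rule until she meets a deviation, and any optimal continuation thereafter. Put $\eta=\tau\rho/n$. By Lemma \ref{lawlemma} and the density after a warning, the probability that she visits $i$, given $X_i=x$, is
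\begin{equation}\label{visits}
D-\eta\big(1+\theta h(x)\big)\le D .
\end{equation}
This does not depend on $i$'s policy. The candidate policy earns $(D-\eta)pq$.

Suppose that firm $i$ deviates to an arbitrary signal and a price $p'\in[0,1]$; higher prices sell nothing. Regard its realization as drawn whether or not it is visited. Fix a realization, and let $\nu$ be the law of $X_i$ given that realization alone. Let $v$ and $d$ be the probabilities of a visit and of a sale, given the realization. Define
\[
y=\int x\,d\nu-p',\qquad u=p'-\int(x-t)^+d\nu .
\]
Here $y$ is the net value of the offer, and $u$ is the excess of the price over the expected surplus above $t$. They are related by
\begin{equation}\label{gap}
t-y=u+\int(t-x)^+d\nu\ \ge\ u+\frac t3\,\nu\big([0,2t/3]\big) .
\end{equation}
The next lemma says that a clearly inferior offer sells to hardly anyone who has an alternative.

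\begin{lemma}\label{far}
Let $\rho$ be small and $D_1=\beta D+N(n-1)\tau$. If $y<t-C\rho$, then
\[
(p'-a)\,d\le D_1\int(x-a)^+d\nu\qquad\text{for every }a\ge0 .
\]
\end{lemma}

\begin{proof}
Let $H$ be the event that all rivals have values at most $t$ or at least $n-2$ rivals have flags. By Lemma \ref{lawlemma}, $P(H\mid X_i)\le D_1$. We claim that firm $i$ makes no sales outside $H$. Outside $H$, the consumer has seen fewer than $n-2$ flags at rivals, and there are two cases.

First, she may hold a recommendation from a rival $j$. If some firm is unvisited, independence implies that she prefers $j$ to $i$ by $t-y>0$. If all firms are visited, then $|f-1|\le\rho\|k\|_\infty\le1/2$ on the conditioning event. She then prefers $j$ by at least $t-y-4\rho\|k\|_\infty>0$.

Second, she may hold no recommendation from a rival, in which case some rival $j$ is unvisited. Compare buying from $i$ now with visiting $j$ and switching if $j$ recommends. The gross gain is $q(t-y)$ if another firm is also unvisited, and at least $q(t-y)-2\rho\|k\|_\infty$ otherwise. Either exceeds $\rho>c$, so she does not stop at $i$. This proves the claim.

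Purchases are voluntary, so $\E[(X_i-p')\one_{\rm sale}]\ge0$ given the realization. Hence $(p'-a)d\le\E[(X_i-a)^+\one_H]\le D_1\int(x-a)^+d\nu$.
\end{proof}

Under independence, it is the slightly inferior offers that are profitable. The key step is that here any overcharge, however small, loses a fixed mass of consumers.

\begin{lemma}\label{near}
Let $\rho$ be small. If $u>0$, then $d\le v-q\tau/(4nN)$.
\end{lemma}

\begin{proof}
Call a consumer \emph{suspicious} if firm $i$ is in position $n-1$ of her order and all earlier firms report flags. Given $i$'s realization, this has probability $\tau/n$, and the sum $\sigma$ of her reported labels is uniform. She visits $i$. Let $j$ be her last firm. Her posterior on $(X_i,X_j)=(x,x')$ has density
\[
1+r^{n-2}\Big[h(x)\psi\big(\sigma+U(x')\big)\one_F(x')+h(x')\psi\big(\sigma+U(x)\big)\one_F(x)+\rho\chi(\sigma)k(x,x')\Big]
\]
with respect to $\nu\otimes G$.

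Consider the following plan. She visits $j$ and buys there if $j$ recommends. She leaves the market if $j$'s report completes a warning about $i$. Otherwise she buys from $i$. Relative to buying from $i$ at once, the plan gains $M+T-c$, where $M$ is the expected gain from switching and $T$ is that from leaving.

Let $\Xi=\int(p'-x)h(x)\,d\nu-g$. The definition of $k$ gives
\[
\int_t^1k(x,x')\,(x'-p+p'-x)\,dG(x')=(p'-x)h(x)-g\,e(x) .
\]
Therefore, using \eqref{theta} in the second line,
\begin{align*}
M&=q(t-y)+r^{n-2}\Big[-qg\int_F\psi(\sigma+U)\,d\nu+\rho\chi(\sigma)\Big(\Xi+g\int(1-e)\,d\nu\Big)\Big],\\
T&=\rho\int(p'-x)\big(1+\theta h(x)\big)\,d\nu=c+\rho(t-y)+\rho\theta\,\Xi .
\end{align*}

Say that $\sigma$ is \emph{adverse} if $\chi(\sigma)\Xi=|\Xi|$ and $\int_F\psi(\sigma+U)\,d\nu\le0$. The first condition holds on at least half of the circle and is invariant under shifts by $1/N$. The $N$ shifts of $\psi$ sum to zero, so the second condition holds for at least one shift of every $\sigma$. Thus $\sigma$ is adverse with probability at least $1/(2N)$.

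We have $0\le1-e\le(1+e_0)\one_{[0,2t/3]}$ and $\theta\le r^{n-2}\le1$. For adverse $\sigma$ and small $\rho$, \eqref{gap} yields
\[
M\ge qu+\Big(\frac{qt}3-\rho g(1+e_0)\Big)\nu\big([0,2t/3]\big)+\rho\theta|\Xi|>\rho\theta|\Xi| .
\]
Since $t-y>0$, it follows that $M+T>c$. So the consumer does not buy from $i$ without first visiting $j$. Since $M>0$, she does not buy from $i$ if $j$ recommends, which happens with probability $q+O(\rho)\ge q/2$. The firm thus fails to sell to a mass of visitors of at least $\frac\tau n\cdot\frac1{2N}\cdot\frac q2$.
\end{proof}

\begin{lemma}\label{firm}
For small $\rho$, no policy earns more than $(D-\eta)pq$.
\end{lemma}

\begin{proof}
First, suppose that $p'\ge\bar p$. We show that, for each realization,
\begin{equation}\label{cert}
p'd\ \le\ p'v-(D-\eta)u=\int\Big[(D-\eta)(x-t)^+-p'\eta\theta h(x)\Big]d\nu ,
\end{equation}
where the equality comes from \eqref{visits}. The posteriors $\nu$ average to $G$, so the right side averages to $(D-\eta)pq$.

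If $u\le0$, then \eqref{cert} follows from $d\le v$. If $u>0$ and $y\ge t-C\rho$, then $u\le C\rho$ by \eqref{gap}. Lemma \ref{near}, the inequality $p'>t$ and the choice of $L$ then give
\[
p'(v-d)\ge\frac{tqL\rho}{4nN}=C\rho\ge(D-\eta)u .
\]
If $y<t-C\rho$, then Lemma \ref{far} with $a=t$ gives $p'd\le\frac{\bar p}{\bar p-t}D_1\int(x-t)^+d\nu$. Because $h(x)\le N(x-t)^+/(\min J-t)$, the right side of \eqref{cert} is at least $(D-O(\eta))\int(x-t)^+d\nu$. Since $D_1\to\beta D$ as $\rho\to0$, the first part of \eqref{pbar} gives \eqref{cert}.

Second, suppose that $p'<\bar p$. If $y\ge t-C\rho$, then $\int x\,d\nu\ge p'+t-C\rho$, and so
\[
p'd\le p'D\le\frac{D\bar p}{\bar p+t-C\rho}\int x\,d\nu .
\]
Otherwise, Lemma \ref{far} with $a=0$ gives $p'd\le D_1\int x\,d\nu$. Profit is therefore at most $\mu\max\{D\bar p/(\bar p+t-C\rho),\,D_1\}$. By the second part of \eqref{pbar}, this is below $(D-\eta)pq$ for small $\rho$.
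\end{proof}

Lemmata \ref{consumer} and \ref{firm} show that the candidate is an equilibrium, which brings us to the first main result.

\begin{theorem}\label{main}
Let $n\ge3$ and let $t$ be admissible. There is $\kappa>0$ such that, for every sufficiently small $\varepsilon>0$, some exchangeable law $P$ has the following properties.
\begin{enumerate}
\item $\|P-P_0\|\le\varepsilon$, and any $n-1$ match values are i.i.d.\ with cdf $G$.
\item For every $c\in(0,\kappa\sqrt\varepsilon\,]$, there is a symmetric equilibrium in which firms use a pure strategy with price $p$, a fraction $G(t)$ of consumers visit more than one firm, and consumer surplus is at least $t\,(1-G(t)^n)-(n-1)c$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lawlemma}, we may take $\rho$ to be a fixed small multiple of $\sqrt\varepsilon$. The law does not depend on $c$, and the equilibrium exists for all $c\le(g-t)\rho$. Exactly those consumers who are rejected at the first firm visit a second. For the surplus bound, a consumer could ignore warnings and search until her first recommendation. By Lemma \ref{lawlemma}, rejection by all earlier firms is independent of the value at the current firm. That strategy therefore yields $t(1-G(t)^n)$ before search costs.
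\end{proof}

\begin{example}
Let $n=3$, let $G$ be uniform, and take $t=1/4$. Then $q=3/4$, $p=3/8$, $D=7/16$ and $\beta=1/7$. Condition \eqref{adm} reads $117/224>1/2$. With independent values, nobody searches, the industry earns $1/2$, and consumers get nothing. With the pairwise independent values of \eqref{law}, a quarter of consumers search. The industry earns $189/512-O(\varepsilon)\approx0.369$, and consumers get at least $63/256-2c\approx0.246$.
\end{example}

\subsection{A Matching Lower Bound}

We now show that no example can do with dependence of smaller order. Let $n\ge2$ and $\varepsilon>0$, and let $P$ be any law with $\|P-P_0\|\le\varepsilon$. Fix any equilibrium under $P$. Firms may randomize, independently, and need not behave symmetrically.

Our method is to run the same strategies under $P_0$, with expectations denoted $\E_0$. Probabilities then change by at most $\varepsilon$. The consumer never pays a price above $1$, so her payoff lies in $[-n,1]$ and its expectation changes by at most $(n+1)\varepsilon$. Consequently, a change of strategy that does not benefit her under $P$ gains at most
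\[
\Delta=2(n+1)\varepsilon
\]
under $P_0$.

Let $Y_i$ be the posterior mean of $X_i$ under $P_0$, less the price, including any randomness in $i$'s policy. The $Y_i$ are independent under $P_0$. Let $z_i$ be the least $z\ge0$ with $\E_0(Y_i-z)^+\le c$. This is the reservation value of \citet{weitzman}, truncated at zero. Define the effective value and the expected rent by
\[
W_i=\min\{Y_i,z_i\},\qquad w_i=\E_0(Y_i-z_i)^+ .
\]
Then $w_i\le c$, with equality if $z_i>0$. Let $w^*=\max_iw_i$ and $W^*=\max\{0,W_1,\dots,W_n\}$.

Let $I_i$ and $A_i$ indicate a visit to, and a purchase from, firm $i$, and put
\[
R=W^*-\sum_jA_jW_j+\sum_j(I_j-A_j)(Y_j-z_j)^+\ \ge0 .
\]
When $i$ is visited, let $O_i$ be the largest of $0$, the $Y_j$ of the firms visited before $i$, and the $W_j$ of $i$'s other rivals. Otherwise set $O_i=0$. Under $P_0$, the pair $(I_i,O_i)$ is independent of $i$'s policy and realization, and it is unaffected if $i$ deviates.

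\begin{lemma}\label{regret}
The following hold.
\begin{enumerate}
\item Consumer surplus is at most $\E_0W^*+w^*+\Delta$. Moreover,
\[
\E_0R+\E_0\big[w^*-w_{\rm first}\big]+\E_0\sum_{j\text{ paid}}(c-w_j)\le\Delta ,
\]
where ``first'' is the first firm visited and the sum runs over the later visits.
\item Suppose that $i$ deviates to a policy whose net posterior mean under $P_0$ is $Y'$. Then $P_0(I_i=1,\ Y'\ge O_i+a,\ A_i=0)\le\Delta/a$ for every $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Y_j=W_j+(Y_j-z_j)^+$, and $I_j$ is independent of $Y_j$ under $P_0$. Hence the $P_0$-payoff of any consumer strategy is
\[
\E_0\Big[W^*-R+w_{\rm first}-\sum_{j\text{ paid}}(c-w_j)\Big] .
\]
Consider the index rule. The consumer visits firms in decreasing order of $z_j$, breaking ties in favor of larger $w_j$. After each visit, she takes the best option in hand, the outside option included, if it is worth at least the next $z_j$ or no firm remains. Under this rule $w_{\rm first}=w^*$, and every paid visit has $z_j>0$ and so $w_j=c$. A visited firm with $Y_j>z_j$ makes the sale at once, and the option chosen has the highest effective value. Thus $R=0$ and the rule earns $\E_0W^*+w^*$. Comparing it with the equilibrium strategy proves part 1.

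For part 2, apply the same accounting from the moment at which the consumer sees $i$'s realization. Value the firms already visited at their net posterior means and the others at $W_j$. Because $w_j\le c$, her expected continuation payoff under $P_0$ is at most the expectation of $A_iY'+(1-A_i)O_i$. The index rule attains the expectation of $\max\{Y',O_i\}$. Her actual continuation is optimal under $P$, so switching to the index rule at that moment gains at most $\Delta$ ex ante under $P_0$. Hence $\E_0[I_i(1-A_i)(Y'-O_i)^+]\le\Delta$, and Markov's inequality finishes the proof.
\end{proof}

Next, a firm that makes a profit cannot leave much rent.

\begin{lemma}\label{rent}
Firm $i$'s equilibrium profit $\Pi_i$ satisfies $w_i^2\,\Pi_i\le19\Delta$.
\end{lemma}

\begin{proof}
Condition on an optimal policy $\omega$ drawn from $i$'s strategy. Let $p_i$ be its price, $s$ its probability of a sale under $P$, and $w=\E_0[(Y_i-z_i)^+\mid\omega]$. Suppose that $w>0$. Since $Y_i\le1-p_i$, we have $p_i+w\le1$.

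Given $\omega$, the variable $Z=W_i+w$ is a mean-preserving contraction of $Y_i$. Indeed, $Z$ and $Y_i-Z$ are both nondecreasing in $Y_i$, and the latter has mean zero. So for every smooth convex $\phi$, Chebyshev's covariance inequality gives
\[
\E_0[\phi(Y_i)-\phi(Z)\mid\omega]\ge\E_0[\phi'(Z)(Y_i-Z)\mid\omega]\ge0 .
\]
By Remark \ref{mpc}, the firm can induce posterior means distributed as $p_i+Z$. Let it do so and charge $p_i+w/3$. Its net posterior mean $Y'$ is then distributed as $W_i+2w/3$.

On the equilibrium path, $A_i=1$ implies $O_i-W_i\le R$. By Markov's inequality,
\[
P_0(I_i=1,\ O_i\le W_i+w/3\mid\omega)\ge P_0(A_i=1\mid\omega)-\frac3w\,\E_0[R\mid\omega] .
\]
The left side equals $P_0(I_i=1,\ Y'\ge O_i+w/3)$. Apply part 2 of Lemma \ref{regret} with $a=w/3$, and return to $P$. The deviation sells with probability at least $s-\lambda$, where
\[
\lambda=2\varepsilon+\frac3w\big(\E_0[R\mid\omega]+\Delta\big) .
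\]
Optimality of $\omega$ requires $(p_i+w/3)(s-\lambda)\le p_is$, and hence $ws\le3\lambda$. Since $\Pi_i=p_is\le s$,
\[
w^2\,\Pi_i\le6\varepsilon+9\,\E_0[R\mid\omega]+9\Delta .
\]
This also holds if $w=0$. Average over $\omega$, using Jensen's inequality, $\E_0R\le\Delta$ and $6\varepsilon\le\Delta$.
\end{proof}

These two lemmata yield the second main result.

\begin{theorem}\label{lower}
Let $n\ge2$. There is $K$, depending only on $n$ and $G$, with the following property. If $\|P-P_0\|\le\varepsilon$ and $c\ge K\sqrt\varepsilon$, then in every equilibrium consumer surplus is at most $K\sqrt\varepsilon$, the probability of a second visit is at most $K\varepsilon/c$, and industry profit is within $K\sqrt\varepsilon$ of $\mu$.
\end{theorem}

\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $n$ and $G$. Since $c\le1$, taking $K$ large makes $\varepsilon$ as small as we need.

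Some firm $i$ is visited first with probability at least $1/n$. We bound its profit from below. Let $m=\E_0\max_{j\ne i}X_j<1$ and $a=(1-m)/2$. Suppose that $i$ discloses fully and charges $a$. A consumer who starts at $i$ can secure $X_i-a$, while her realized payoff is at most $\max_{j\ne i}X_j+A_i$. She therefore buys from $i$ with probability at least
\[
\E\Big[\big(X_i-a-\max_{j\ne i}X_j\big)\one\{X_i>m+a\}\Big]\ge\int(x-m-a)^+dG-2\varepsilon .
\]
The integral is positive, so $\Pi_i$ is bounded below by a positive constant.

Lemma \ref{rent} now gives $w_i=O(\sqrt\varepsilon)$. By part 1 of Lemma \ref{regret}, $w^*\le w_i+n\Delta=O(\sqrt\varepsilon)$. For large $K$ this implies $w^*\le c/2$, so every $z_j$ is zero and $W^*=0$. The same lemma then bounds consumer surplus by $w^*+\Delta$. It also bounds the $P_0$-probability of a paid visit by $2\Delta/c$, and so the $P$-probability by $2\Delta/c+\varepsilon$.

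Consumer surplus is nonnegative, so industry profit is at most the expected value of the product bought. That is at most $\mu+\varepsilon$ plus the probability of a second visit, which gives $\mu+O(\sqrt\varepsilon)$. Conversely, let firm $j$ be visited first with probability $\varphi_j$, and let it deviate to no information and the price $\mu-\sqrt\varepsilon$. Consumers who start there have $O_j=0$. By part 2 of Lemma \ref{regret},
\[
\Pi_j\ge(\mu-\sqrt\varepsilon)\big(\varphi_j-\Delta/\sqrt\varepsilon-\varepsilon\big) .
\]
Summing over $j$ gives industry profit of at least $\mu-O(\sqrt\varepsilon)$.
\end{proof}

Taking $P=P_0$ and letting $\varepsilon\to0$ recovers the paradox without the restriction to symmetric equilibria. For $n\ge3$, the two theorems together identify the threshold. Fix any sufficiently small positive level of consumer surplus. As $c\to0$, the least distance from $P_0$ at which some equilibrium reaches that level lies between two constant multiples of $c^2$.

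\subsection{Advertised Prices}

Suppose now that consumers see all prices before they search, while signals stay hidden. As in \citet{whit}, a consumer may hold any belief about the signal of a firm that posts an unexpected price, and her beliefs about the other firms do not change. With independent values, Whitmeyer finds that symmetric equilibria have zero prices and no search.

\begin{theorem}\label{posted}
Let $n\ge3$ and let $t>\mu$ be admissible. Then Theorem \ref{main} also holds with advertised prices. Such a $t$ exists for all sufficiently large $n$ if $\int(x-\mu)^+dG>\mu/2$.
\end{theorem}

\begin{proof}
Use the same law and the same policy. Lemma \ref{firm} covers a firm that posts $p$ and secretly changes its signal.

If firm $i$ posts another price, let the consumer believe that its signal is uninformative. She then loses nothing by postponing a visit to $i$ until she intends to buy there. The $n-1$ rivals have independent values, so a recommended rival is worth $t$ whatever the other rivals report. Given rival reports that include a recommendation, \eqref{law} shows that the conditional density of $X_i$ is within $O(\rho)$ of $1$ in $L^1(G)$. Product $i$ is then worth at most $\mu+O(\rho)<t$, so she stops at the first recommendation.

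Suppose that she has no recommendation and some rival is unvisited. Trying that rival before quitting or turning to $i$ gains at least $q(t-\mu-O(\rho))-c>0$. It is therefore optimal to visit $i$, if at all, only after every rival has rejected her. Whatever signal $i$ actually uses, purchases are voluntary. By \eqref{alllow}, its profit is at most
\[
\E\big[X_i\one\{X_j\le t\text{ for all }j\ne i\}\big]=\beta D\mu .
\]
By \eqref{pbar}, this is less than $(D-\eta)pq$ for small $\rho$.

For the last statement, choose $t$ slightly above $\mu$ so that $2pq>\mu$. Then \eqref{adm} holds for large $n$, because $\beta\le nG(t)^{n-1}\to0$.
\end{proof}

For instance, $G(x)=x^{1/4}$ has $\mu=1/5$ and $\int(x-\mu)^+dG=\frac45\,5^{-1/4}\mu>\mu/2$. In this market, with enough firms, dependence of order $c^2$ can lift the advertised price from zero to a level above the mean match value.

\section{Discussion}

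The Diamond paradox is striking because it holds for arbitrarily small search costs. In the model with persuasion, small search costs are where the independence assumption matters most. For fixed $c$, outcomes converge to the Diamond outcome as dependence vanishes. Yet with three or more firms, one law arbitrarily close to independence can support active search at every sufficiently small $c$. The dependence responsible cannot be detected in data on any $n-1$ products.

What fails is uniqueness. Under \eqref{law}, it is still an equilibrium for all firms to disclose nothing and charge $\mu$. Our equilibrium also relies on firms passing flags to consumers they have rejected, which they are willing to do but do not strictly prefer. The law is designed to be extremal, and we do not claim that typical laws at this distance behave in the same way.

Three questions remain. The construction needs a third firm, so we do not know whether Theorem \ref{lower} is tight for a duopoly. Our constants depend on $n$, so the threshold may look different if the market grows as the search cost falls. Finally, we have no counterpart of Theorem \ref{lower} for advertised prices, where even less dependence might suffice.

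\end{document}
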